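\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof for Threshold Descent}

\vspace{5pt}

{\Large \bf in Relative Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for the threshold descent
method in relative optimization, under the original assumptions. One telescoped
inequality both confines the trajectory to a compact set and forces the threshold
to tend to zero. Neither convergence of the utility values nor any auxiliary lemma
is required. The same summation covers the version of the theorem for complete
metric spaces. We also show by an example that optimality of limit points cannot be
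extended from the states where the threshold is lowered to the whole trajectory.
\end{abstract}

\section{Introduction}\label{sc:1}

A decision maker often sees only those alternatives which are close to the present
state of a system, and can value them only approximately. It is then reasonable to
look for a state from which no visible move appears profitable. Such states solve the
relative optimization problems introduced by Konnov \cite{Kon19}. They are
quasi-equilibrium problems, for which existence results are usually based on
convexity and fixed point theorems; see e.g. \cite{Aub98}.

In \cite{Kon20}, Konnov showed that a relatively optimal state can be approached in a
metric space without any convexity. His method accepts a move if its estimated gain
exceeds a threshold, and lowers the threshold if there is no such move. The main
result is \cite[Theorem 1]{Kon20}, and the original proof is the only one known to
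us. It has three steps. First, each threshold is shown to be used finitely often,
since the utility has a global maximum. Second, the trajectory is shown to be bounded
by another contradiction, which rests on a convergence lemma for almost monotone
sequences \cite[Chapter III, Lemma 1]{GT89}. Third, boundedness is converted into
compactness and one passes to the limit.

In this paper, we add up the estimated gains along the whole trajectory. Their sum is
non-negative, which gives compactness, and it grows sublinearly, which makes the
threshold tend to zero. Only the passage to the limit then remains.

The ingredients are not new. The one-step estimate and the final passage to the limit
are essentially those of \cite{Kon20}, and both are proved below. Summing gains
against a bounded utility is the familiar device associated with Caristi's theorem
\cite{Car76}. It was applied to moves with costs and exact utilities by Attouch and
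Soubeyran \cite[Section 2.2]{AS09}, and to a Cauchy property in
\cite[Theorem 2]{Kon20}. Our observation is that this summation alone replaces the
first two steps above, although the estimation errors need not be summable.

\section{Problem Formulations}\label{sc:2}

We keep the model and notation of \cite{Kon20}. The states form a subset $X$ of a
metric space $(E,d)$, and $x^{0}\in X$ is given. The set $D(x)\subseteq X$ consists of
the states accessible from $x$. The number $\varphi(x,y)$ is the utility of $y$ as
estimated at $x$, the true utility is $u(x)=\varphi(x,x)$, and $c(x,y)$ is the cost
of moving from $x$ to $y$. Put
$$
f(x,y)=u(x)+c(x,y)-\varphi(x,y),
$$
so that $-f(x,y)$ is the estimated net gain of this move. A {\em feasible trajectory}
is a sequence $\{z^{k}\}\subseteq X$ with $z^{k+1}\in D(z^{k})$ for all $k$.

\medskip
\noindent {\bf Problem (P1)} {\em Find $x^{*}\in X$ with $f(x^{*},y)\geq 0$ for all
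$y\in D(x^{*})$.}

\medskip
\noindent {\bf Problem (P2)} {\em Find a feasible trajectory $\{z^{k}\}$ with
$z^{0}=x^{0}$ and $f(z^{k},z^{k+1})\leq 0$ for all $k$, which yields solutions of
{\bf (P1)} as its last state or as limit points.}

\begin{remark}\label{rm:1}
The wording of {\bf (P2)} in \cite{Kon20} refers to the limit points of the trajectory
without qualification. The proof given there treats the limit points of the
subsequence $\{x^{l}\}$ marked by the method below, and we understand {\bf (P2)} in
the same sense. If every limit point of $\{z^{k}\}$ were required to solve {\bf (P1)},
the theorem would be false, for this method and for any other; see Example
\ref{ex:2}.
\end{remark}

\section{The Threshold Method and Its Convergence}\label{sc:3}

Write $[t]_{+}=\max\{t,0\}$ and
$$
b(x,y)=[\varphi(x,y)-u(y)]_{+},\qquad r(x,y)=[b(x,y)-c(x,y)]_{+}.
$$
Thus $r$ is the part of the over-estimate $b$ which exceeds the cost. The assumptions
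of \cite{Kon20} are the following.

\medskip
\noindent {\bf (A1)} {\em $X$ is nonempty and closed, $\varphi$ and $c$ are continuous
real functions on $X\times X$, $c\geq 0$, and $c(x,x)=0$ for all $x\in X$.}

\medskip
\noindent {\bf (A2)} {\em All the level sets
$X_{\alpha}=\{x\in X \mid u(x)\geq\alpha\}$, $\alpha\in\mathbb{R}$, are compact, and
every bounded subset of $X$ lies in one of them.}

\medskip
\noindent {\bf (A3)} {\em $x\in D(x)$ for all $x\in X$, and $D$ is lower
semi-continuous: if $v^{s}\to v$ in $X$ and $y\in D(v)$, then there are
$y^{s}\in D(v^{s})$ with $y^{s}\to y$.}

\medskip
\noindent {\bf (A4)} {\em Every feasible trajectory $\{z^{k}\}$ satisfies}
\begin{enumerate}
\item[(i)] $r(z^{k},z^{k+1})\to 0$;
\item[(ii)] $\sum_{k} r(z^{k},z^{k+1})<\infty$ {\em if $\{z^{k}\}$ is unbounded.}
\end{enumerate}

\noindent {\bf Method (TDM).} Fix positive numbers $\delta_{l}\searrow 0$ and start
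with $z^{0}=x^{0}$, $l=1$. At iteration $k=0,1,\ldots$, take as $z^{k+1}$ any
$y\in D(z^{k})$ with $f(z^{k},y)<-\delta_{l}$. If there is none, make a {\em null
step}: put $x^{l}=z^{k+1}=z^{k}$ and increase $l$ by one.
\medskip

Since $x\in D(x)$ and $f(x,x)=0$, the method always produces a feasible trajectory
with $f(z^{k},z^{k+1})\leq 0$, which passes through the points $x^{l}$.

\begin{theorem}[Konnov]\label{thm:1}
Under {\bf (A1)}--{\bf (A4)}, the sequence $\{x^{l}\}$ of Method (TDM) is infinite and
has limit points, and each of them solves Problem {\bf (P1)}. Hence $\{z^{k}\}$ solves
Problem {\bf (P2)}.
\end{theorem}
{\bf Proof.}
Put $g_{k}=-f(z^{k},z^{k+1})\geq 0$ and $R_{n}=\sum_{k<n}r(z^{k},z^{k+1})$. By
definition, $\varphi(x,y)-c(x,y)\leq u(y)+r(x,y)$. Subtracting $u(x)$ and summing
along the trajectory gives
\begin{equation}\label{eq:1}
0\;\leq\;\sum_{k<n}g_{k}\;\leq\;u(z^{n})-u(z^{0})+R_{n}.
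\end{equation}

The number $\alpha=\inf_{n}u(z^{n})$ is finite: by {\bf (A2)} if $\{z^{n}\}$ is
bounded, and by (\ref{eq:1}) and {\bf (A4)}(ii) otherwise. So the trajectory lies in
the compact set $X_{\alpha}$, on which $u$ is bounded. By {\bf (A4)}(i), the right-hand
side of (\ref{eq:1}) is then $o(n)$. Hence the method cannot keep one index $l$
forever, as this would give $g_{k}>\delta_{l}$ for all large $k$.

Thus $\{x^{l}\}$ is an infinite sequence in $X_{\alpha}$ and has limit points. If
$x^{l_{s}}\to\bar x$ and $y\in D(\bar x)$, use {\bf (A3)} to choose
$y^{s}\in D(x^{l_{s}})$ with $y^{s}\to y$. The null step rule gives
$f(x^{l_{s}},y^{s})\geq-\delta_{l_{s}}$, whence $f(\bar x,y)\geq 0$ by continuity.
\QED

\section{Discussion of Assumptions and Variants}\label{sc:4}

The proof uses less than was assumed. Closedness of $X$ and the sign of $c$ play no
role, and continuity may be replaced by upper semi-continuity of $u$ and $f$.
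Condition {\bf (A4)}(i) may be weakened to $\liminf_{n}R_{n}/n=0$ along the generated
trajectory, since this already excludes linear growth in (\ref{eq:1}). So large errors
are harmless if they are sufficiently rare.

The variants in \cite[Section 4]{Kon20} with weaker coercivity can also be read off
(\ref{eq:1}). If $R=\sup_{n}R_{n}$ is finite, the trajectory stays in
$X_{u(x^{0})-R}$, and {\bf (A2)} may be replaced by compactness of this single set. In
particular, if $b(x,y)\leq c(x,y)$ for all $y\in D(x)$, then $R=0$ and compactness of
$X_{u(x^{0})}$ suffices.

If the costs are kept on the left-hand side, the same summation proves
\cite[Theorem 2]{Kon20}, again without the lemma from \cite{GT89}.

\begin{theorem}[Konnov]\label{thm:2}
Let $E$ be complete, $X$ nonempty and closed, $\varphi$ and $c$ continuous, and
$u^{*}=\sup_{X}u<\infty$. Let $c$ satisfy the triangle inequality and
$c(x,y)\geq\theta(d(x,y))$, where $\theta$ is strictly increasing and $\theta(0)=0$.
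Suppose that {\bf (A3)} holds and that $\sum_{k}b(z^{k},z^{k+1})<\infty$ for every
feasible trajectory. Then the sequences $\{z^{k}\}$ and $\{x^{l}\}$ of Method (TDM)
converge to the same solution of Problem {\bf (P1)}.
\end{theorem}
{\bf Proof.}
Put $g_{k}=c_{k}=0$ at null steps, and $g_{k}=-f(z^{k},z^{k+1})$,
$c_{k}=c(z^{k},z^{k+1})$ at the other steps. These numbers are non-negative and
$g_{k}+c_{k}\leq u(z^{k+1})-u(z^{k})+b(z^{k},z^{k+1})$, so
$$
\sum_{k}(g_{k}+c_{k})\leq u^{*}-u(z^{0})+\sum_{k}b(z^{k},z^{k+1})<\infty .
$$
Since $g_{k}\to 0$, no index $l$ is kept forever, and $\{x^{l}\}$ is infinite. The
triangle inequality, applied to the non-null steps, gives
$\theta(d(z^{m},z^{n}))\leq\sum_{k\geq m}c_{k}$ for $n>m$. Thus $\{z^{k}\}$ is a Cauchy
sequence and converges to some $\bar x\in X$, together with its subsequence
$\{x^{l}\}$. The last two sentences of the proof of Theorem \ref{thm:1} show that
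$\bar x$ solves {\bf (P1)}.
\QED

Here the trajectory, with its null steps deleted, solves {\bf (P2)} in both senses
mentioned in Remark \ref{rm:1}.

\section{Examples}\label{sc:5}

The examples below are not needed for the proofs. They mark the limits of Theorem
\ref{thm:1}. Its proof appeals once to each of {\bf (A4)}(i), {\bf (A4)}(ii) and the
lower semi-continuity of $D$, and the first example shows that none of these appeals
can be omitted.

\begin{example}\label{ex:1}
{\em Let $E=\mathbb{R}$, $c\equiv 0$ and $\varphi(x,y)=u(x)+|x-y|$. Then $x$ solves
{\bf (P1)} if and only if $D(x)=\{x\}$. So there is no solution in any of the following
cases.
\begin{enumerate}
\item[(a)] $X=\{0,1\}$, $u\equiv 0$, $D(x)\equiv X$. Only {\bf (A4)}(i) fails.
\item[(b)] $X=\{h_{n}\mid n\geq 1\}$ with $h_{n}=1+1/2+\ldots+1/n$, $u(x)=-x$,
$D(h_{n})=\{h_{n},h_{n+1}\}$. Here $r(h_{n},h_{n+1})=2/(n+1)$, and only
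{\bf (A4)}(ii) fails.
\item[(c)] $X=[0,1]$, $u\equiv 0$, $D(0)=\{0,1\}$, $D(x)=\{x,x/2\}$ for $x>0$. Every
feasible trajectory converges, and only the lower semi-continuity of $D$ fails.
\end{enumerate}}
\end{example}

The conclusion of Theorem \ref{thm:1} concerns the null steps, much as the analysis of
direct search methods concerns their unsuccessful iterations; see e.g. \cite{DRRZ24}.
The second example shows that it cannot be extended to the whole trajectory.

\begin{example}\label{ex:2}
{\em Let $E=\mathbb{R}^{2}$ with the norm $\|x\|=|x_{1}|+|x_{2}|$. Form a sequence
$s_{0},s_{1},\ldots$ by writing the blocks
$$
-1,\ 2,\ 2-\frac{1}{n},\ 2-\frac{2}{n},\ \ldots,\ \frac{1}{n},\ 0
\qquad (n=1,2,\ldots)
$$
one after another. Put $p^{k}=(s_{k},2^{-k})$, $q=(-1,0)$, $q'=(2,0)$ and
$S=[0,2]\times\{0\}$. The set $X=\{p^{k}\mid k\geq 0\}\cup\{q\}\cup S$ is compact.
Define $c\equiv 0$, $\varphi(x,y)=|x_{1}|+\|x-y\|/3$, and
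$$
D(p^{k})=\{p^{k},p^{k+1}\},\qquad D(q)=\{q,q'\},\qquad D(x)=\{x\}\ \mbox{ for } x\in S.
$$
Then $u(x)=|x_{1}|$ and $f(x,y)=-\|x-y\|/3$, so $S$ is the solution set of {\bf (P1)}.

Conditions {\bf (A1)}, {\bf (A2)} and {\bf (A4)}(ii) are immediate. The mapping $D$ is
lower semi-continuous at the points $p^{k}$, which are isolated, and at the points of
$S$, where $D(x)=\{x\}$. The points of $X\setminus\{q\}$ near $q$ are the $p^{k}$ with
$s_{k}=-1$, and for them $\|p^{k+1}-q'\|\leq\|p^{k}-q\|$. Hence {\bf (A3)} holds. Next,
$$
r(x,y)=\bigl[\,|x_{1}|-|y_{1}|+\|x-y\|/3\,\bigr]_{+}.
$$
Thus $r(x,x)=r(q,q')=0$, and $r(p^{k},p^{k+1})\leq 4/(3n)+2^{-k}$ if $s_{k}$ is a term
of the $n$-th block. A feasible trajectory makes each move $(p^{k}\to p^{k+1})$ at
most once, so {\bf (A4)}(i) holds as well.

Now take $x^{0}=p^{0}$. A feasible trajectory from $x^{0}$ either comes to rest at some
$p^{k}\notin S$, or visits all the $p^{k}$ and has the limit point $q\notin S$.
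Therefore no such trajectory ends at a solution of {\bf (P1)} or has only solutions as
limit points. By Theorem \ref{thm:1}, the trajectory of (TDM) is of the second kind.
Its utility takes each of the values $0$ and $2$ infinitely often, so
{\bf (A1)}--{\bf (A4)} do not imply convergence of $\{u(z^{k})\}$ either.}
\end{example}

\section{Conclusions}

Konnov's theorem on threshold descent follows from the two sides of inequality
(\ref{eq:1}) and one passage to the limit. The argument needs the estimation errors to
vanish only on average along bounded trajectories, and it carries over to complete
metric spaces. Under the basic assumptions, optimality holds at the limit points of
the null steps and may fail at other limit points of the trajectory.

\end{document}
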